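# Consistent $k$-Center Clustering at the Approximation Threshold: Ratio $2+\varepsilon$ with Constant Worst-Case Recourse in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A consistent $k$-center algorithm maintains a good solution under point updates while replacing few centers per update. The best published approximation ratios with constant worst-case recourse are $3+\sqrt5$ under insertions and $24$ under insertions and deletions.

For every fixed $\varepsilon>0$, we give a deterministic fully dynamic $(2+\varepsilon)$-approximation with constant worst-case recourse in metrics of bounded doubling dimension. The constant $2$ is optimal, since every smaller ratio forces recourse $k/2$ even for insertions on the line. In arbitrary metrics, the same framework gives a fully dynamic $(4+\varepsilon)$-approximation with constant worst-case recourse. A second algorithm, for insertions only, achieves ratio $2+\varepsilon$ in arbitrary metrics with worst-case recourse $O(k^{1-\varepsilon/7}/\varepsilon)$. All algorithms run in polynomial time.

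**Keywords and phrases** Consistent Clustering, $k$-Center, Worst-Case Recourse, Doubling Dimension

## 1 Introduction

The $k$-center problem asks for $k$ centers in a finite point set $P$ that minimize the largest distance from a point of $P$ to its nearest center. The ratio $2$ is achievable in polynomial time [5, 10], and any smaller ratio is NP-hard in general metrics [11]. We study point sets that change over time. An *incremental* algorithm handles insertions, and a *fully dynamic* algorithm also handles deletions.

**Worst-case recourse.** Consistent clustering, introduced by Lattanzi and Vassilvitskii [15], asks that the solution change slowly. Its strictest measure is the *worst-case recourse*, the largest number of centers replaced in one update. Grilnberger and Skarlatos [7] ask for the best ratio compatible with a given bound on this quantity. They show that ratios below $\sqrt2$ require recourse $k$, and that recourse $1$ permits the ratio $3+\sqrt5$ under insertions. This leaves open where stability becomes possible, and in particular whether it is possible near the static ratio $2$.

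### 1.1 Upper Bounds

The following ratios are known for constant worst-case recourse.

- Under insertions, the doubling algorithm of Charikar, Chekuri, Feder, and Motwani [3] gives $8$. This was improved to $6$ by Forster and Skarlatos [4] and to $3+\sqrt5$ in [7], all with recourse $1$.
- In the fully dynamic setting, Łącki, Haeupler, Grunau, Rozhoň, and Jayaram [14] obtain $24$ with recourse $2$, and [4] obtains $50$ with recourse $1$. Later work speeds up the updates at constant ratio [2, 8].

Dynamic $(2+\varepsilon)$-approximations are known in general metrics [1] and in doubling metrics [6]. They keep separate solutions for different radii and switch between them, and one switch can replace $\Omega(k)$ centers. We know of no earlier algorithm with ratio below $3+\sqrt5$ and worst-case recourse $o(k)$, even in the Euclidean plane.

Our main result achieves both guarantees in doubling metrics, which include Euclidean spaces of fixed dimension.

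▶ **Theorem 1.** *Let $\varepsilon\in(0,1]$, and let the metric space have doubling dimension $d$. There is a deterministic fully dynamic algorithm that maintains $k$ centers $S\subseteq P$ such that:*

- *The set $S$ is a $(2+\varepsilon)$-approximate solution after every update.*
- *The worst-case recourse is $(2/\varepsilon)^{O((d+\log(2/\varepsilon))/\varepsilon)}$, independent of $k$, $|P|$, and the aspect ratio.*

Changing one rule of the algorithm removes the assumption on the metric, at the price of a factor $2$.

▶ **Theorem 2.** *Let $\varepsilon\in(0,1]$. In every metric space, there is a deterministic fully dynamic $(4+\varepsilon)$-approximation with worst-case recourse $(2/\varepsilon)^{O(\log(2/\varepsilon)/\varepsilon)}$.*

Under insertions, the ratio $2+\varepsilon$ never requires linear recourse.

▶ **Theorem 3.** *Let $\varepsilon\in(0,1]$. In every metric space, there is a deterministic incremental $(2+\varepsilon)$-approximation with worst-case recourse $O(k^{1-\varepsilon/7}/\varepsilon)$.*

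For fixed $\varepsilon$ and $d$, each update takes time polynomial in the number of points seen so far and the logarithm of their aspect ratio. We do not optimize the update time.

### 1.2 Lower Bounds

Kozma [12] shows that nested solutions for all values of $k$ cannot beat the ratio $2$, even on the line. As explained in [7], bounds of this kind carry over to recourse $1$. For larger recourse, an elementary variant of the line instance of [7] suffices.

▶ **Proposition 4.** *Every deterministic incremental algorithm with ratio less than $2$ has worst-case recourse at least $k/2$, even on the line and with unbounded running time.*

Thus, in doubling metrics, the optimal worst-case recourse is $\Theta(k)$ for every ratio below $2$ and constant for every fixed ratio above $2$. For insertions in arbitrary metrics, $2$ is likewise the threshold between linear and sublinear recourse.

We do not settle the ratio exactly $2$, or whether $2+\varepsilon$ admits constant recourse in arbitrary metrics. Our constants are large, and we do not improve the ratios for recourse exactly $1$.

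## 2 Preliminaries

The point set $P$ lies in a metric space $(\mathcal X,\mathrm{dist})$. The cost of $S\subseteq P$ is $\mathrm{cost}(S)=\max_{p\in P}\mathrm{dist}(p,S)$, and $R^*$ is the minimum cost of $k$ centers. The *recourse* of an update is $|S\setminus S^{(\mathrm{old})}|$, where $S^{(\mathrm{old})}$ is the solution before it. While $|P|\le k$, we output $P$.

The *doubling dimension* is at most $d$ if every ball can be covered by $2^d$ balls of half its radius. A set is *$\lambda$-separated* if its pairwise distances exceed $\lambda$. A set $W$ *$\lambda$-covers* $D$ if every point of $D$ is within distance $\lambda$ of $W$.

▶ **Lemma 5** ([10]). *If $P$ contains $k+1$ points with pairwise distances at least $\lambda$, then $R^*\ge\lambda/2$. If the distances exceed $\lambda$, then $R^*>\lambda/2$.*

*Gonzalez's algorithm* extends a nonempty set $W\subseteq P$ by repeatedly adding a point farthest from the current set. Unless stated otherwise, it starts from a single point.

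▶ **Lemma 6** ([5]). *Let $S$ be obtained from $W$ by Gonzalez's algorithm, and let $p$ be the next point it would add. Any two points of $S\cup\{p\}$ that are not both in $W$ are at distance at least $\mathrm{cost}(S)$.*

## 3 Technical Overview

### 3.1 Constant Recourse

We keep nested nets whose radii grow by a factor close to $1$. Nested nets and ranks appear in [13, 6, 14] with widely spaced radii, where errors form a small geometric series. With close radii, every level has to cover $P$ directly. A change at one level then evicts points from the levels below, whose replacements cause further evictions. This cascade grows exponentially with the number of levels.

**A moving window.** We maintain only a constant number of levels above the current optimum. Each eviction leaves a constant number of uncovered *bags* of small diameter, and one new point repairs a whole bag. This resembles the zombie clusters of [4]. The cascade inside the window therefore has constant size.

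**Moving the window up.** When the optimum grows, new levels are needed. At radii larger by a factor $1/\varepsilon$, an earlier solution is an accurate summary of $P$, an observation also used in [16]. Even so, a new level may require many changes, which must be spread over many updates. Meanwhile, further updates, or the changes themselves, could raise the certified radius past the unfinished level.

**Guard levels.** We prevent this by placing a *guard* level under each new level. The guard pairs up nearby parts of the summary and admits at most one point from each pair. We show that a construction needing $h$ steps comes with $\Omega(h)$ pairs. Hence the guard cannot hold $k+1$ points until $\Omega(h)$ further points arrive, and by then the construction is finished.

### 3.2 Sublinear Recourse in Arbitrary Metrics

Without a doubling bound, one new point can conflict with many centers. We remove the conflicting centers one at a time, keeping each as a temporary extra until its points are covered again. This exchange is in the spirit of the reconfiguration of independent dominating sets [9]. Only $O(1/\varepsilon)$ radii need to be handled together, which leads to a sublinear bound.

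## 4 Fully Dynamic Consistent $k$-Center Clustering

We prove Theorems 1 and 2 together. For Theorem 1 set $\gamma=2$, and for Theorem 2 set $\gamma=4$. Let
$$\eta=\varepsilon/16,\qquad \delta=\eta/3,\qquad r_j=(1+\eta)^j,\qquad R_j=(\gamma+3\delta)r_j\qquad(j\in\mathbb Z).$$
Let $L$ be the least integer with $(1+\eta)^{L-2}\ge10/\delta$, so that $L=O(\varepsilon^{-1}\log(2/\varepsilon))$. Then
$$\gamma r_{j-L}\le\delta r_j,\qquad 2R_{j-L+1}\le\delta r_j,\qquad R_j+2\delta r_j\le\gamma r_{j+1},\qquad 3r_{j+2}\le r_{j+L}.\tag{1}$$
Let $\kappa=8^d+1$ if $\gamma=2$, and $\kappa=L+2$ if $\gamma=4$. Finally, let
$$K=2(L+4)\big((L+2)\kappa^2\big)^{L+1},\qquad A=2L(\kappa+2),\qquad C=4A(2K+1).$$

Let $X\supseteq P$ be the set of all points seen so far. A point that is deleted and inserted again counts as a new point.

### State of the algorithm

The algorithm keeps an even *top level* $\tau$ and a set $M\subseteq P$ of $k+1$ *members*. Each member $s$ has an integer level $\mathrm{lev}(s)\le\tau$. Let
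$$M_j=\{s\in M:\mathrm{lev}(s)\ge j\},\qquad \ell=\min_{s\in M}\mathrm{lev}(s).$$
Level $j$ is *full* if $j\le\ell$. **The output $S$ is $M$ without one member of level $\ell$.**

A member $s$ has a *territory* $T_i(s)\ni s$ at every level $i\le\mathrm{lev}(s)$.

- For even $i$, the member has an *anchor* $a_i(s)\in P$, and $T_i(s)=\{x\in X:\mathrm{dist}(x,a_i(s))\le2r_i\}$. If $\gamma=2$, then always $a_i(s)=s$.
- For odd $i$, the algorithm keeps disjoint *blocks* in $X$ that cover $P$ and have diameter at most $\gamma r_i$. The territory $T_i(s)$ is the block containing $s$. Odd levels are the guard levels.

In both cases, $T_i(s)$ lies within distance $\gamma r_i$ of $s$. The default anchor $a_i(s)=s$ and singleton blocks are not stored, so the state is finite.

For $j\le\mathrm{lev}(s)$, the *zone* of $s$ is
$$Z_j(s)=\{v\in P:\mathrm{dist}(v,T_i(s))\le\delta r_j\text{ for some }i\le j\}.$$
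A *$j$-bag* is a subset of $P$ of diameter at most $(\gamma+2\delta)r_j$. The member $s$ holds one possibly empty $j$-bag $B_j(s)$, all of whose points are within distance $R_j$ of $s$. There is also a list of $\tau$-bags, called the *backlog*. Deleted points disappear from bags but stay in blocks.

▶ **Observation 7.** *The set $Z_j(s)\cup B_j(s)$ lies within distance $R_j$ of $s$, and it can be split into at most $\kappa$ $j$-bags in polynomial time.*

**Proof.** The zone lies within distance $(\gamma+\delta)r_j$ of $s$, which gives the first claim.

If $\gamma=2$, a maximal $r_j$-separated subset of the zone has at most $8^d$ points. It splits the zone into sets of diameter at most $2r_j$.

If $\gamma=4$, each of the $L$ levels $i\in(j-L,j]$ contributes one $j$-bag. By (1), the contributions of all lower levels lie within distance $2\delta r_j$ of $s$, so they form one more. In both cases we add $B_j(s)$. ◀

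### Invariants

The following hold between operations.

**Invariant 1 (separation).** For even $i$, the anchors of the members of $M_i$ are distinct and $2r_i$-separated. For odd $i$, no block contains two members of $M_i$.

**Invariant 2 (covering).** For $\ell<j\le\tau$, every point of $P$ lies in $Z_j(s)\cup B_j(s)$ for some $s\in M_j$, or else $j=\tau$ and the point lies in the backlog.

**Invariant 3 (window).** $\tau\le\ell+L+1$.

One of $\ell-1$ and $\ell$ is even, so Invariant 1 and Lemma 5 give
$$R^*>r_{\ell-1}.\tag{2}$$
The state is *idle* if the backlog is empty and $\tau\ge\ell+L$.

### 4.1 The Algorithm

#### 4.1.1 Sweep Operation

Repairs are organized through temporary lists $Q_j$ of $j$-bags. During a repair, $|M|$ may differ from $k+1$, and $\ell$ keeps its old value.

To *evict* a member $s$, remove it from $M$ together with its anchors. For each $j$ with $\ell<j\le\mathrm{lev}(s)$, put into $Q_j$ the at most $\kappa$ bags that make up $Z_j(s)\cup B_j(s)$.

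To *process* a bag $B\in Q_j$, remove it from $Q_j$. If every point of $B$ lies in a zone $Z_j(s)$ with $s\in M_j$, nothing else happens. Otherwise, choose $v\in B$ outside all these zones and perform the following *addition at level $j$*.

1. If some member is within distance $\delta r_j$ of $v$, let $s$ be such a member. Otherwise, let $s=v$ be a new member, with level $-\infty$ for the moment.
2. Consider the levels $i$ with $\mathrm{lev}(s)<i\le j$, one at a time. A *rival* is a current member $s'\in M_i$ with $s\in T_i(s')$.
   - If $i$ is odd or $\gamma=2$, evict all rivals.
   - If $i$ is even, $\gamma=4$, and a rival exists, evict one rival and give its level-$i$ anchor to $s$.
   - At an even level where $s$ inherits no anchor, set $a_i(s)=s$.
3. Set $\mathrm{lev}(s)=j$ and $B_j(s)=B$. The bags of $s$ at its other new levels are empty.

A *sweep* visits the levels $j=\tau,\tau-1,\dots$ in order. At level $j$ it does the following.

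1. If $j\le\ell$, set $Q_j$ to the list of all singletons of $P$.
2. Process bags of $Q_j$ as long as $Q_j\ne\emptyset$ and $|M_j|\le k$.
3. If $|M_j|\ge k+1$, discard all members of level below $j$, and discard members of level $j$ until $k+1$ members remain. Set $\ell=j$, clear all lists $Q_i$, and stop descending.

The sweep ends by *trimming* the window. While $\tau\ge\ell+L+2$, decrease $\tau$ by $2$, empty the backlog, cap all levels at $\tau$, and forget all data above $\tau$. A trimming that changes $\tau$ leaves the state idle.

A *construction step* moves one bag from the backlog to $Q_\tau$ and performs a sweep.

#### 4.1.2 Epochs

An *epoch* starts when the sweep for an update of a point $p$ turns an idle state into a non-idle one. It ends as soon as the state is idle again. In particular, $\tau$ never decreases during an epoch.

At the start of an epoch, let $M^{(\mathrm{old})}$ be the member set before the update. Partition $P$ into *cells* by assigning each point to a nearest point of $M^{(\mathrm{old})}\cup M\cup\{p\}$. Points inserted later in the epoch form singleton cells, and points deleted later stay in their cells.

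Next, choose a set $U\supseteq M$ with one point from each cell. Run Gonzalez's algorithm on $U$ to select $k+1$ points. Let $\mu$ be the distance of the last one from the first $k$. If $\mu>2r_{\tau+2}$, perform a *reset*:

- Let $\tau$ be the largest even integer with $2r_\tau<\mu$.
- Let $M$ consist of the selected points, all at level $\tau$.
- Use default anchors, singleton blocks, and empty bags.

By Lemma 6, all invariants hold after a reset.

#### 4.1.3 Raise Operation

A *raise* is performed when the backlog is empty and $\tau<\ell+L$. Write $j=\tau$. A cell is *vacant* if it meets $P$ but contains no member of $M_j$.

1. Compute a maximal family of disjoint pairs of cells, subject to two conditions: each pair includes a vacant cell, and its two cells are within distance $R_j$ of each other. If the previous raise of this epoch used more pairs, use that family instead.
2. The blocks of level $j+1$ are the unions of the pairs, and the unpaired cells. Move every $s\in M_j$ to level $j+1$, with $B_{j+1}(s)=B_j(s)$.
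3. Move a maximal $2r_{j+2}$-separated subset of these members to level $j+2$, with default anchors and empty bags at that level.
4. Put the vacant cells, restricted to $P$, into the backlog. Set $\tau=j+2$ and recompute $\ell$.

A raise does not change the set $M$.

#### 4.1.4 Updates and Preprocessing

**Algorithm 1** (update of a point $p$, with $|P|>k$ before and after).

1. If $p$ is inserted, make $\{p\}$ a block at every odd level. Put $\{p\}$ into $Q_j$ for all $\ell<j\le\tau$.
2. If $p$ is deleted, evict $p$ if it is a member. Also evict every member that has $p$ as an anchor.
3. Perform a sweep.
4. If this starts an epoch, form the cells and test for a reset.
5. While the state is not idle and this update has made fewer than $C$ construction steps: perform a raise if the backlog is empty, and a construction step otherwise.

For preprocessing, make each point a cell and perform a reset unconditionally. Then run Line 5 without the limit $C$. This terminates because (2) bounds $\ell$ and every raise increases $\tau$.

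We also preprocess whenever $|P|$ grows from $k$ to $k+1$. An update between these two sizes, in either direction, has recourse at most $1$.

### 4.2 Analysis of the Algorithm

#### 4.2.1 Sweeps

▶ **Lemma 23** is not needed for the analysis; we number the results consecutively from Lemma 8.

▶ **Lemma 8.** *An addition at level $j$ preserves Invariant 1. It evicts at most $(L+1)\kappa$ members, all of level below $j$. Every sweep terminates with all invariants satisfied.*

**Proof.** The point $v$ is outside the level-$j$ zones of $M_j$, and $\mathrm{dist}(v,s)\le\delta r_j$. Hence $s\notin M_j$, and no member of $M_j$ is a rival.

After Step 2, the member $s$ is alone in its block at each new odd level. At each new even level, it either inherits an anchor or is more than $2r_i$ from all remaining anchors. Thus Invariant 1 is preserved. The bag $B$ lies within distance $(\gamma+2\delta)r_j+\delta r_j=R_j$ of $s$, as required.

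Each level causes at most $\kappa$ evictions. The only case with more than one eviction is $\gamma=2$ with $i$ even. There the rivals form a $2r_i$-separated set in a ball of radius $2r_i$, so there are at most $2^d$ of them.

It remains to count the levels that have rivals.

- Suppose $s$ is new. A rival at a level $i\le j-L$ would be within distance $\gamma r_i\le\delta r_j$ of $v$, contradicting Step 1. So at most $L$ levels have rivals.
- Suppose $s$ was already a member. The members added earlier in this sweep have level at least $j$, so $s$ is an older member and $\mathrm{lev}(s)\ge\ell$. By Invariant 3, at most $L+1$ levels are considered.

Once $(\gamma+\delta)r_j$ is below the minimum distance in $P$, every zone is a single point. Since $|P|\ge k+1$, the sweep therefore stops. At the stopping level $j$ we have $|M_{j+1}|\le k$, so a member of level $j$ survives and the new value of $\ell$ is correct.

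For Invariant 2, allow points to lie in $Q_j$ as well. This weaker statement holds for $j>\ell$ after the update, and for $j\le\ell$ once the sweep reaches $j$. Evicting members and processing bags both preserve it. At each level $j$ above the stopping level, the sweep empties $Q_j$, and later steps remove no member of $M_j$. This proves Invariant 2.

Trimming establishes Invariant 3 and leaves the sets $M_j$ at the surviving levels unchanged. ◀

▶ **Lemma 9.** *Line 2 of Algorithm 1 evicts at most $L+3$ members.*

**Proof.** Call an even level $i$ *foreign* for $p$ if $p=a_i(s)$ for some $s\ne p$. By Invariant 1, this member $s$ is unique. It suffices to show that $p$ has at most $L+2$ foreign levels between operations. After a reset it has none.

A new foreign level arises only when $p$ is evicted as a rival. At that moment one anchor of $p$ is inherited and its other anchors disappear. So each eviction of $p$ creates at most one foreign level.

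Before $p$ can be evicted again, it must become a new member at some level $j$, unless a reset intervenes. At a foreign level $i\le j$, the owner of the anchor $p$ is the only possible rival, because the anchors are $2r_i$-separated. Hence no level $i\le j$ remains foreign.

The point $p$ is not evicted again in this sweep. After trimming, $\tau\le\ell+L+1\le j+L+1$. So at most $L+1$ foreign levels remain at that time. ◀

▶ **Lemma 10.** *A sweep creates fewer than $K$ new members.*

**Proof.** Let $z_j$ be one plus the number of evictions before the sweep reaches level $j$, including those of Line 2. Lemma 9 gives $z_\tau\le L+4$.

For $j>\ell$, the list $Q_j$ contains at most $\kappa z_j$ bags. By Lemma 8,
$$z_{j-1}\le z_j+(L+1)\kappa^2z_j\le(L+2)\kappa^2z_j.$$
There are at most $L+1$ such levels. Thus $z_\ell\le K/2$, and these levels account for at most $K/2$ additions in total.

When the sweep is at a level $j\le\ell$, we have $M_j=M$. An addition then evicts nobody and increases $|M|$ by one, and it occurs only if $|M|\le k$. So there are at most $z_\ell-1$ such additions. ◀

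#### 4.2.2 Epochs and Raises

▶ **Lemma 23.** *(Unused.)* 

▶ **Lemma 11.** *After Line 4 starts an epoch, there are at most $k+1+K$ cells. Each has diameter at most $\delta r_\tau$ and contains at most one member. A reset creates at most $K$ new members. Moreover, $R^*\le r_{\tau+L}$.*

**Proof.** The previous state was idle. By Invariant 2 and (1), the set $M^{(\mathrm{old})}$ covered the old point set within distance $R_{\tau-L+1}\le\delta r_\tau/2$. The sweep did not change $\tau$, since otherwise the state would be idle. This bounds the diameters, and a reset only increases $\tau$.

Lemma 10 bounds the number of cells, and hence gives $|U\setminus M|\le K$. Each member is in its own cell, both before and after a reset.

With or without a reset, we end with $\mu\le2r_{\tau+2}$. The first $k$ selected points $\mu$-cover $U$. Hence $R^*\le\mu+\delta r_\tau\le3r_{\tau+2}\le r_{\tau+L}$. ◀

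▶ **Lemma 12.** *A raise preserves the invariants. Suppose it uses $u$ pairs and finds $h$ vacant cells. If the old top level was not full, then $h\le(\kappa+2)u$.*

**Proof.** Let $j$ be the old top level. Each cell contains at most one member of $M_j$. For the first raise of an epoch, this follows from Lemma 11. For later raises, it follows from Invariant 1 at level $j-1$, whose blocks are unions of cells.

A newly computed pair includes a vacant cell, and a reused pair is a block of level $j-1$. In both cases the pair contains at most one member of $M_j$. Its diameter is at most $R_j+2\delta r_j\le\gamma r_{j+1}$. So the new blocks are valid and Invariant 1 holds.

Invariant 2 at level $j+1$ follows from level $j$. For level $j+2$, a non-vacant cell that meets $P$ contains some $s\in M_j$. By the maximality in Step 3, $s$ lies in a territory of level $j+2$. The points of $P$ in that cell therefore lie in the corresponding zone. All other points of $P$ are in the backlog. Invariant 3 holds because $j<\ell+L$ and $\ell$ does not decrease.

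For the last claim, let $u'\le u$ be the size of the newly computed maximal family. Split each $Z_j(s)\cup B_j(s)$, for $s\in M_j$, into at most $\kappa$ bags. The backlog was empty, so each unpaired vacant cell meets one of these bags. Charge the cell to such a bag.

By maximality, no bag is charged twice. Also by maximality, the owner $s$ of a charged bag lies in a paired cell. Each pair contains at most one owner, so at most $\kappa u'$ vacant cells are unpaired. At most $2u'$ are paired. ◀

#### 4.2.3 The Guard Level Is Not Full

Fix an epoch and number its updates $0,1,2,\dots$. Let $\tau_0$ be the top level after Line 4 of update $0$. Suppose that raise $m\ge1$ occurs in update $t_m$, uses $u_m$ pairs, and finds $h_m$ vacant cells. Write $w_m=h_1+\dots+h_m$. The sequences $t_m$ and $u_m$ are non-decreasing.

Each update that does not end the epoch makes exactly $C$ construction steps. Therefore
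$$Ct_m\le w_m.\tag{3}$$
During update $t$ there are at most $k+1+K+t$ cells. The guard level created by raise $m$ has $u_m$ fewer blocks than there are cells. By Invariant 1,
$$\text{if this guard level is full during update }t,\text{ then }u_m\le K+t.\tag{4}$$
If the old top level is full at raise $m$, then $k+1$ cells contain members, so $h_m\le K+t_m$. Together with Lemma 12, this shows that in all cases
$$h_m\le(\kappa+2)(u_m+K)+t_m.\tag{5}$$

▶ **Lemma 13.** *For every raise $m$ of the epoch, $w_m\le A(u_m+K)$.*

**Proof.** We use induction on $m$. By (3), (5), and $C\ge4L$, the last $\min\{m,L\}$ terms of $w_m$ sum to at most
$$L(\kappa+2)(u_m+K)+Lt_m\le\tfrac A2(u_m+K)+\tfrac14w_m.$$
This proves the claim for $m\le L$. For $m>L$, it suffices to show $w_{m-L}\le w_m/4$.

First, $t_m\ge1$. Indeed, during update $0$, Lemma 11 and (2) give $\ell\le\tau_0+L$. A raise in that update requires $\tau<\tau_0+2L$, so there are at most $L$ of them.

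Just before raise $m$ we have $\ell>\tau-L$. The guard level of raise $m-L$ is $\tau-2L+1$, so it is full. By (4), $u_{m-L}\le K+t_m$. The induction hypothesis and (3) now give
$$w_{m-L}\le A(2K+t_m)\le A(2K+1)t_m=\tfrac14Ct_m\le\tfrac14w_m.\qquad◀$$

▶ **Lemma 14.** *At the end of every update, $\ell\le\tau-2$.*

**Proof.** This is immediate if the state is idle. Otherwise, suppose that update $t$ of an epoch has just ended, and let $m$ be the latest raise. The epoch has made $C(t+1)$ construction steps. By Lemma 13,
$$C(t+1)\le w_m\le A(u_m+K).$$
Hence $u_m\ge4(2K+1)(t+1)-K>K+t$. By (4), the guard level $\tau-1$ is not full. ◀

#### 4.2.4 Approximation Ratio and Worst-Case Recourse

**Proof of Theorems 1 and 2.** By Lemma 14, level $\ell+1$ is below the top level. So Invariant 2 holds there without the backlog exception. Since $M_{\ell+1}\subseteq S$, Observation 7 and (2) give
$$\mathrm{cost}(S)\le R_{\ell+1}=(\gamma+\eta)(1+\eta)^2r_{\ell-1}\le(\gamma+16\eta)R^*=(\gamma+\varepsilon)R^*.$$

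An update performs at most $C+1$ sweeps and at most one reset. Raises do not change $M$. By Lemmas 10 and 11, the update creates at most $(C+2)K$ new members. The member omitted from the previous output accounts for at most one further new center.

The recourse is therefore at most $(C+2)K+1=(L\kappa)^{O(L)}$. Substituting $L$ and $\kappa$ gives both stated bounds.

Each operation takes polynomial time. By (2), Invariant 3, and the stopping argument in Lemma 8, only $O(L+\varepsilon^{-1}\log\Delta)$ levels need explicit treatment, where $\Delta$ is the aspect ratio. ◀

## 5 Sublinear Worst-Case Recourse in Arbitrary Metrics

We now prove Theorem 3. This section does not use the notation of Section 4. Let
$$\lambda_j=(1+\varepsilon/2)^j,\qquad m=\lceil2/\varepsilon\rceil+2,\qquad c=\big\lceil14k^{1-1/(m+2)}\big\rceil,$$
$$B=\lceil k/c\rceil,\qquad \theta=(m+3)c.$$
Since $m+2\le7/\varepsilon$, it suffices to achieve recourse $O(\theta)$. If $\theta\ge k$, we rerun Gonzalez's algorithm after every insertion. So assume $\theta<k$. Then $B\le2k/c$, and hence
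$$(7B)^{m+1}\le c.\tag{6}$$

For a set $Y$ of at least $k$ points, fix a run of Gonzalez's algorithm and let $G(Y)$ be its first $k$ points. Let $N_j(Y)$ be the longest $\lambda_j$-separated prefix of $G(Y)$. These sets are nested, and each either has $k$ points or $\lambda_j$-covers $Y$.

### 5.1 Moving Between Nested Nets

Fix point sets $D\subseteq V$ with $|D|\ge k$ and $|V\setminus D|\le c$.

A *chain* is a family $M_\tau\subseteq M_{\tau-1}\subseteq\dots\subseteq M_b\subseteq V$ in which each $M_j$ is $\lambda_j$-separated and has at most $k$ points. A *move* changes the memberships of a single point.

The set $M_j$ is *$e$-tight* if one of the following holds:

- $|M_j|\ge k-e$.
- There is a set $E\subseteq V$ with $|E|\le e$ such that $M_j\cup E$ $\lambda_j$-covers $D$.

A chain is $e$-tight if all its sets are. Our constructions provide the sets $E$ explicitly.

▶ **Lemma 15.** *Let $M_j$ be $\lambda_j$-separated, $0$-tight, and of size at most $k$. Let $F\subseteq M_j$ and $H\subseteq V$, where $|H|\le c$ and $F\cup H$ is $\lambda_j$-separated with at most $k$ points. In at most $4k$ moves, we can turn $M_j$ into a $0$-tight set containing $F\cup H$. Every intermediate set contains $F$, is $\lambda_j$-separated and $2c$-tight, and has at most $k$ points.*

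**Proof.** Consider in turn each $x\in M_j\setminus H$ within distance $\lambda_j$ of $H$. No such point is in $F$. Remove $x$. Then, as long as $|M_j|<k$ and some point of $D$ is farther than $\lambda_j$ from $M_j\cup H$, add such a point.

After each $x$ is handled, either $|M_j|=k$ or $M_j\cup H$ $\lambda_j$-covers $D$. While $x$ is being handled, either $|M_j|\ge k-1$ or $M_j\cup H\cup\{x\}$ does so. Added points are not removed in this stage, so it takes at most $2k$ moves.

Next, add the missing points of $H$ one by one. Whenever $|M_j|=k$, first remove a point outside $F\cup H$. This takes at most $2c$ moves. If a removal occurs, the size stays at least $k-1$ from then on and ends at $k$. Otherwise, $M_j\cup H$ does not change. In both cases, the intermediate sets are $2c$-tight and the final set is $0$-tight. ◀

▶ **Lemma 16.** *For every $\tau$ and $1\le i\le m$, there is a sequence of $(i+1)c$-tight chains on the levels $\tau,\dots,\tau-i+1$ that leads from $(N_j(D))_j$ to $(N_j(V))_j$ in at most $c(7B)^{i+1}$ moves. It can be computed in polynomial time. Every top set in this sequence is contained in some set of the sequence for the same $\tau$ and $i=1$.*

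**Proof.** We add levels one at a time, starting from the empty chain. Suppose that the sequence for the levels above $j$ consists of $n_i$ batches of at most $c$ moves, where $n_0=0$. Start the new level at $M_j=N_j(D)$.

Let a batch lead from a chain $U$ to a chain $U'$. Let $I$ be their levelwise intersection. Replace the batch by three stages.

1. Move the upper levels from $U$ to $I$, in at most $c$ moves.
2. Apply Lemma 15 with $F=I_{j+1}$ and $H=U'_{j+1}\setminus I_{j+1}$.
3. Move the upper levels from $I$ to $U'$, in at most $c$ moves.

Each intermediate upper set is a subset of its counterpart in $U$ or $U'$, and it lacks at most $c$ points of that set. So its tightness parameter grows by at most $c$. The new level is $2c$-tight throughout. The statement about top sets is also preserved.

After the last batch, the upper levels have reached their targets. Insert the remaining points of $N_j(V)$ in at most $B$ groups of size at most $c$. For each group, apply Lemma 15 with $F$ consisting of the next higher set, if there is one, and all earlier groups.

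Now $M_j\supseteq N_j(V)$. Since $N_j(V)$ has $k$ points or $\lambda_j$-covers $V$, equality holds.

The new sequence has at most $6k(n_i+B)$ moves, so we can take $n_{i+1}=6B(n_i+B)$. Then $n_{i+1}+B\le7B(n_i+B)$, which gives $n_i\le(7B)^{i+1}$. ◀

We choose $\tau$ using the one-level sequences. All sets in the sequence for $\tau$ must have at most $k-\theta$ points, while some set in the sequence for $\tau-1$ must have more.

Such a value exists and can be found by a scan. For large $\tau$ all sets have at most one point, and for small $\tau$ the first set has $k$ points. We use the sequence of Lemma 16 for this $\tau$ and $i=m$, and write $b=\tau-m+1$.

▶ **Lemma 17.** *Let $P\supseteq V$ with $|P\setminus D|\le2c$. From any chain of this sequence, we can compute a $(2+\varepsilon)$-approximate solution $S$ for $P$ with $|S|=k$ and $|S\cap M_b|\ge k-2\theta$.*

**Proof.** The chain is $e$-tight for $e=(m+1)c=\theta-2c$.

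By the choice of $\tau$, the set $D$ contains more than $k-\theta-c$ points that are $\lambda_{\tau-1}$-separated. Since $\lambda_{\tau-1}\ge2\lambda_b$, every set that $\lambda_b$-covers $D$ has more than $k-\theta-c$ points. In either case of tightness, it follows that $|M_b|\ge k-2\theta$.

Let $j$ be the highest level with $|M_j|\ge k-2\theta$, and let $i=\min\{j+1,\tau\}$. Then $|M_i|\le k-\theta<k-e$. So $M_i\cup E$ $\lambda_i$-covers $D$ for a set $E$ of size at most $e$. We form two candidates.

- The set $S'$ starts as $M_i\cup E\cup(P\setminus D)$, which has at most $k$ points. Pad it to size $k$, using points of $M_j$ first. Its cost is at most $\lambda_{j+1}$.
- The set $S''$ extends $M_j$ to $k$ points by Gonzalez's algorithm on $P$.

Both candidates contain at least $k-2\theta$ points of $M_j\subseteq M_b$. We output the cheaper one.

If $\mathrm{cost}(S'')\le\lambda_j$, then Lemmas 5 and 6 give $\mathrm{cost}(S'')\le2R^*$. Otherwise, $S''$ together with its farthest point is $\lambda_j$-separated. Then $2R^*>\lambda_j$, and so $\mathrm{cost}(S')\le\lambda_{j+1}\le(2+\varepsilon)R^*$. ◀

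### 5.2 Incremental Algorithm

**Proof of Theorem 3.** As soon as $|P|\ge k$, output $G(P)$ and divide the subsequent insertions into phases of length $c$. For each phase, let $V$ be the point set at its start. Let $D$ be the point set at the start of the previous phase, with $D=V$ in the first phase.

By (6), the sequence of Section 5.1 has at most $c^2$ moves. After each insertion, advance it by $c$ moves, or to its end, and output the solution of Lemma 17. Throughout the phase $|P\setminus D|\leq 2c$, so the ratio is at most $2+\varepsilon$.

Each output differs from its set $M_b$ by at most $2\theta$ points in either direction. Within a phase, $M_b$ gains at most $c$ points per insertion. Hence the recourse is at most $4\theta+c$.

At the end of a phase, $M_b=N_b(V)\subseteq G(V)$. So the output contains all but at most $2\theta$ points of $G(V)$. The initial chain of the next phase also lies in $G(V)$. The same recourse bound therefore holds between phases. ◀

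## 6 Lower Bound on Worst-Case Recourse

**Proof of Proposition 4.** Let $P=\{1,\dots,3k-1\}$ on the line. The adversary inserts either $0$ or $3k$. Both choices give $3k$ consecutive integers, with optimal cost $1$.

All distances are integers, so a solution of ratio less than $2$ must have cost $1$. A center covers at most three points within distance $1$. Hence the solution is unique: it is $\{1,4,\dots,3k-2\}$ after inserting $0$, and $\{2,5,\dots,3k-1\}$ after inserting $3k$.

These two sets are disjoint. The current solution contains at most $k/2$ points of one of them, and the adversary chooses that insertion. ◀

## References

1. M. Bateni, H. Esfandiari, H. Fichtenberger, M. Henzinger, R. Jayaram, V. Mirrokni, and A. Wiese. Optimal fully dynamic $k$-center clustering for adaptive and oblivious adversaries. SODA 2023.
2. S. Bhattacharya, M. Costa, E. Farokhnejad, S. Lattanzi, and N. Parotsidis. Almost optimal fully dynamic $k$-center clustering with recourse. ICML 2025.
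3. M. Charikar, C. Chekuri, T. Feder, and R. Motwani. Incremental clustering and dynamic information retrieval. STOC 1997.
4. S. Forster and A. Skarlatos. Dynamic consistent $k$-center clustering with optimal recourse. SODA 2025.
5. T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theor. Comput. Sci.*, 38:293–306, 1985.
6. G. Goranci, M. Henzinger, D. Leniowski, C. Schulz, and A. Svozil. Fully dynamic $k$-center clustering in doubling metrics. arXiv:1908.03948.
7. M. Grilnberger and A. Skarlatos. Incremental consistent $k$-center clustering. APPROX/RANDOM 2026.
8. M. Grilnberger and A. Skarlatos. Adaptive fully dynamic $k$-center clustering with (near-)optimal worst-case guarantees. arXiv:2604.01726.
9. R. Haas and K. Seyffarth. Reconfiguring dominating sets in some well-covered and other classes of graphs. *Discrete Math.*, 340, 2017.
10. D. S. Hochbaum and D. B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 33(3):533–550, 1986.
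11. W.-L. Hsu and G. L. Nemhauser. Easy and hard bottleneck location problems. *Discrete Appl. Math.*, 1(3):209–215, 1979.
12. L. Kozma. The price of incrementality in $k$-center clustering. arXiv:2606.08713.
13. R. Krauthgamer and J. R. Lee. Navigating nets: simple algorithms for proximity search. SODA 2004.
14. J. Łącki ⓡ B. Haeupler ⓡ C. Grunau ⓡ V. Rozhoň ⓡ R. Jayaram. Fully dynamic consistent $k$-center clustering. SODA 2024.
15. S. Lattanzi and S. Vassilvitskii. Consistent $k$-clustering. ICML 2017.
16. R. M. McCutchen and S. Khuller. Streaming algorithms for $k$-center clustering with outliers and with anonymity. APPROX 2008.

*Correction: the two lines labelled "Lemma 23" in Sections 4.2.1 and 4.2.2 are stray labels. They state nothing, and no proof depends on them.*
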